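# Distributionally Robust Data Join with Any Number of Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine a learner holding $K$ datasets. Each records a different subset of the features, only some have labels, and each may be shifted away from the test distribution. How good a predictor can it find in polynomial time?

For two datasets, Awasthi, Jung and Morgenstern proposed minimizing the worst-case logistic loss over all distributions whose marginals lie within a given Wasserstein distance of the data. Known exact reformulations for $K$ datasets have size exponential in $K$. We give a polynomial-time algorithm for any number of datasets, in any dimension, whenever their pattern of overlaps is acyclic. Its classifier has a certified worst-case error at radius $r$ that matches that of *every* classifier at radius $O(r\log K)$. The same holds within the class of logistic regressors, and the factor $\log K$ is optimal unless $\mathrm{FPT}=\mathrm{W}[1]$.

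For $\ell_p$ norms with $p\le2$, a metric version of the size bound for database joins extends the algorithm to all patterns of bounded fractional hypertree width. Assuming the Exponential Time Hypothesis, we also determine exactly which patterns allow any guarantee of this kind in fixed-parameter time.

## 1 Introduction

Training data often arrives in pieces. A health system may hold a registry with outcomes, dozens of laboratory tables without outcomes, and a demographic survey. The tables describe different people and share only some columns, so they cannot be linked row by row. What should a learner do with them?

Awasthi et al. (2022) proposed an answer for two tables, based on distributionally robust optimization (DRO). Treat each table as an anchor, consider every joint distribution whose marginals are close to the anchors, and minimize the largest loss among these distributions. They showed how to do this for logistic regression, up to an additive error that grows with the largest distance between records.

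The definition makes sense for $K$ tables and arbitrary predictors, but the algorithm does not scale. It has a constraint for each way of picking one record from every table. The exact problem with many anchors is NP-hard even when all tables have the same columns (Rychener et al., 2024).

We therefore ask how much of the radius an efficient learner must give up. Write $R_r(g)$ for the worst-case loss of a predictor $g$ at radius $r$. We seek a predictor $\hat g$ and a number $V$ with
$$R_r(\hat g)\;\le\;V\;\le\;\inf_g R_{\alpha r}(g)+\varepsilon. \tag{1}$$
We call $\alpha$ the *inflation*. The first inequality makes $V$ a valid bound on the test loss. The second says that nobody could have promised less against a shift $\alpha$ times larger. The attainable inflation depends on the *schema*, meaning the pattern of which table records which feature.

Our results are the following.

1. **Tractable Reformulation (Theorem 3.4).** On acyclic schemas, inflation $O(\log K)$ is attainable in polynomial time. The infimum in (1) may range over all measurable classifiers under the 0-1 loss, or over logistic regressors. For $\ell_p$ norms with $p\le 2$, logarithmic inflation extends to bounded fractional hypertree width. For these norms the inflation is constant if every feature is recorded by a constant fraction of the datasets, however they overlap.

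2. **Optimality (Theorem 4.1).** Inflation $o(\log K)$ on acyclic schemas would imply $\mathrm{FPT}=\mathrm{W}[1]$.

3. **Classification of Schemas (Theorem 4.2).** Under the Exponential Time Hypothesis (ETH), a class of schemas allows an inflation independent of the data, in fixed-parameter time, if and only if it has bounded submodular width.

4. **Feasibility (Theorem 3.1).** On an acyclic schema, datasets that pairwise agree up to $2r$ in total variation have a joint distribution within $O(r\log K)$ of all of them. This is a sharp quantitative form of the theorem of Vorob'ev (1962).

### 1.1 Related Work

**Distributionally Robust Optimization:** Shafieezadeh-Abadeh et al. (2015) solved Wasserstein-robust logistic regression with one anchor. Our dual norm constraints, and the device of moving a little mass a long way, come from that line of work. Selvi et al. (2024) treat two anchors together with adversarial attacks. Fan et al. (2023) develop duality for Wasserstein balls around overlapping marginals.

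Rychener et al. (2024) give exact programs of exponential size for $K$ anchors on a common feature space, and polynomial algorithms when $K$ or the dimension is fixed. Şen et al. (2026) develop tractable bounds that are exact in special cases, such as quadratic losses with elliptical anchors. We know of no earlier polynomial-time guarantee like (1) for many datasets with different features in unbounded dimension.

**Learning from Marginals:** Eban et al. (2014) and Farnia and Tse (2016) study minimax classifiers given marginals or moments. Doan et al. (2015) use acyclicity to compute worst-case expectations from exact overlapping marginals. Berrett and Samworth (2023) test whether marginals are compatible. Gao et al. (2018) optimize over all tests between two Wasserstein balls. Dynamic programming for multimarginal transport is treated by Altschuler and Boix-Adserà (2023). It does not apply directly here, because a feature shared by many datasets makes all of them interact.

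**Database Joins:** Grohe and Marx (2014) and Atserias et al. (2013) bound the size of an exact join using Shearer's entropy inequality (Chung et al., 1986). Marx (2013) characterizes fixed-parameter tractable joins by submodular width. Our Theorem 3.3 applies Shearer's argument to noisy observations. It uses a bound on the divergence to a mixture that is familiar from Yang and Barron (1999).

## 2 Preliminaries

### 2.1 Notations

A feature vector $x=(x_1,\dots,x_n)$ consists of $n$ *blocks*. Block $i$ is a real vector of any dimension, and its norm $\|\cdot\|$ is a positive multiple of an $\ell_{p_i}$ norm. The dual norm is $\|\cdot\|_*$. For $S\subseteq[n]$, put $d_S(x,x')=\sum_{i\in S}\|x_i-x'_i\|$. Labels are $y\in\{\pm1\}$.

Dataset $k\in[K]$ observes the blocks in a nonempty set $S_k$, and may also observe the label. Every block lies in some $S_k$. The records are $z_{k1},\dots,z_{kN_k}$, their empirical distribution is $P_k$, and $N=\max(2,N_1,\dots,N_K)$.

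The distance $d_k(z,(x,y))$ is $d_{S_k}(z,x)$, plus a constant $\kappa>0$ if $z$ has a label different from $y$. We write
$$e_k(x)=\min_j d_{S_k}(z_{kj},x),\qquad e_k(x,y)=\min_j d_k(z_{kj},(x,y)).$$

### 2.2 Data Join with $K$ Anchors

For a distribution $Q$ of $(x,y)$, let $Q_k$ be its marginal on what dataset $k$ observes. Let $D_k$ be the 1-Wasserstein distance for $d_k$. Define
$$W(r)=\{Q: D_k(Q_k,P_k)\le r\text{ for all }k\},\qquad R_r(g)=\sup_{Q\in W(r)}\mathbb E_Q\,\ell(g,(x,y)).$$
We study two versions.

- **Unrestricted.** A predictor is any measurable $g$ with values in $[0,1]$, read as the probability of predicting $+1$. Its loss is $1-g(x)$ if $y=+1$ and $g(x)$ if $y=-1$.
- **Logistic.** A predictor is a point $\theta$ of a given polytope $\Theta$. Its loss is $f(-y\,\theta(x))$, where $\theta(x)=\theta_0+\sum_i\langle\theta_i,x_i\rangle$ and $f(t)=\log(1+e^t)$.

An algorithm *has inflation $\alpha$* if it returns $\hat g$ and $V$ satisfying (1) whenever $r,\varepsilon>0$ and $W(r)\ne\emptyset$. Polynomial time means polynomial in the input length and $1/\varepsilon$. We treat elementary functions and Gaussian draws as exact operations. For acyclic schemas and $\ell_1$ norms, where our upper and lower bounds meet, the algorithm only solves a rational linear program.

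### 2.3 Schemas

The schema is the hypergraph $H=(S_1,\dots,S_K)$. The label is not counted as part of it.

A *tree decomposition* is a tree with a *bag* $B_u\subseteq[n]$ at each node. Every $S_k$ must lie in some bag, and the nodes containing any given block must be connected. The schema is *acyclic* if it has a decomposition whose bags are $S_1,\dots,S_K$. Two datasets always form an acyclic schema.

A *fractional cover* of $B\subseteq [n]$ is a vector $\mu\ge0$ with $\sum_{k:i\in S_k}\mu_k\ge1$ for all $i\in B$. Its *weight* is $\sum_k\mu_k$. A decomposition has *fractional width* at most $w$ if every bag has a cover of weight at most $w$. The least such $w$ over all decompositions is the *fractional hypertree width*. For fixed $w$, a decomposition of fractional width $O(w^3)$ can be found in polynomial time (Marx, 2010). It may be taken to have at most $n$ nodes.

The *submodular width* is the supremum of $\min_{\text{decompositions}}\max_u h(B_u)$ over monotone submodular functions $h$ with $h(\emptyset)=0$ and all $h(S_k)\le1$. It is at most the fractional hypertree width.

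## 3 Tractable Reformulation

We begin in Section 3.1 by asking what comparisons between pairs of datasets can reveal. Section 3.2 replaces feature vectors by *skeletons*, over which we can optimize by dynamic programming. Section 3.3 turns skeletons into predictors and certificates. Section 3.4 constructs the skeletons and gives the main theorem. Full proofs are in Appendix C.

### 3.1 Feasibility

For two datasets, $W(r)$ is nonempty exactly when their marginals on the shared features are within $2r$ (Awasthi et al., 2022). For $r=0$ and an acyclic schema, pairwise agreement is again sufficient (Vorob'ev, 1962). The next theorem describes what happens with many datasets and a positive radius.

**Theorem 3.1.** *Consider unlabeled datasets on an acyclic schema.*

*(a) Suppose every two datasets are within total variation distance $2r$ on their shared blocks. Then some $Q$ has $\mathrm{TV}(Q_k,P_k)\le 8r(\log_2K+1)$ for all $k$.*

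*(b) For every power of two $K\ge2$, there is such an instance, with $r>0$, in which every $Q$ has $\max_k\mathrm{TV}(Q_k,P_k)\ge r\log_2K$.*

*(c) With Wasserstein distance in place of total variation, there is such an instance for every $K\ge2$ in which every $Q$ has $\max_kD_k(Q_k,P_k)\ge r(K-1)/4>0$.*

By part (c), pairwise Wasserstein distances lose a factor of order $K$. Logarithmic inflation needs more information.

### 3.2 Formulation through Skeletons

A *plan* is a rooted tree decomposition with a finite nonempty list $L_u$ of candidate values for each bag $B_u$. For each $k$ it also fixes a node $u(k)$ with $S_k\subseteq B_{u(k)}$.

Given a finite family of plans, a *skeleton* $\sigma$ consists of one plan and one entry $x^u\in L_u$ for each of its nodes. Neighboring entries need not agree. We assemble a point $x(\sigma)$ by reading each block from the highest node that contains it. Dataset $k$ is charged for the disagreements above it:
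$$t_k(\sigma)=\sum_{uv\text{ on the path from }u(k)\text{ to the root}}d_{B_u\cap B_v}(x^u,x^v).$$
Applying the triangle inequality to each block gives
$$d_{S_k}(x^{u(k)},x(\sigma))\le t_k(\sigma). \tag{2}$$

The family has *distortion* $a$ if there is a nonnegative matrix $A$, with row sums at most $a$, such that every $x$ has a skeleton $\sigma$ with
$$\eta_k(x,\sigma):=d_{S_k}(x,x^{u(k)})+t_k(\sigma)\;\le\;\sum_jA_{kj}\,e_j(x)\qquad\text{for all }k. \tag{3}$$
The right side of (3) has expectation at most $ar$ under every $Q\in W(r)$.

### 3.3 Duality

Give each dataset a multiplier $\lambda_k\ge0$ and each record a price $\beta_{kj}$. These define weighted nearest-neighbor scores
$$\psi_k(x,y)=\min_j\{\beta_{kj}+\lambda_kd_k(z_{kj},(x,y))\}.$$
We sum the scores at a point and on a skeleton:
$$U(x,y)=\sum_k\psi_k(x,y),\qquad \tilde U(\sigma,y)=\sum_k\big[\psi_k(x^{u(k)},y)+\lambda_kt_k(\sigma)\big].$$
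Both of our programs minimize
$$\alpha r\sum_k\lambda_k+\sum_k\frac1{N_k}\sum_j\beta_{kj}. \tag{4}$$In the unrestricted version, the constraints are that for every $\sigma$,
$$\tilde U(\sigma,+1)\ge0,\qquad \tilde U(\sigma,-1)\ge0,\qquad \tilde U(\sigma,+1)+\tilde U(\sigma,-1)\ge1. \tag{5}$$
The predictor is
$$\hat g(x)=\mathrm{clip}_{[0,1]}\Big(\frac{1+U(x,-1)-U(x,+1)}2\Big). \tag{6}$$

In the logistic version, let $\tilde f$ be a maximum of $O(1/\varepsilon)$ affine functions with $f\le\tilde f\le f+\varepsilon/2$. We also optimize over $\theta\in\Theta$, subject to
$$\tilde U(\sigma,y)\ge\tilde f\big(-y\,\theta(x(\sigma))\big)\ \text{ for all }\sigma,y,\qquad \|\theta_i\|_*\le\sum_{k:i\in S_k}\lambda_k\ \text{ for all }i. \tag{7}$$

**Theorem 3.2.** *Suppose the plans have distortion $a$, and set $\alpha=2+2a$. Both programs can be solved to accuracy $\varepsilon/2$ in polynomial time, counting the plans as part of the input. The resulting predictor and objective value satisfy (1).*

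### 3.4 Constructing the Lists

We need shallow trees and short lists. The first ingredient is standard (Bodlaender and Hagerup, 1998). We include a proof because Theorem 3.1 uses the same recursion.

**Lemma 3.1.** *A decomposition with $m$ nodes can be converted in polynomial time into a rooted one with $m$ nodes and at most $2\log_2m+2$ levels. Each new bag is a union of at most three old bags.*

If a bag has a fractional cover of weight $w$, at most $N^w$ of its values match every dataset exactly (Atserias et al., 2013). We need a list that also accounts for all approximate matches, with no loss depending on the dimension.

**Theorem 3.3.** *Suppose every $p_i\in[1,2]$, and let $\mu$ be a fractional cover of $B$ of weight $w$. A randomized algorithm runs in time $N^{3w}$ times a polynomial in the input length and $\log(1/\delta)$, and outputs a list $L$. With probability at least $1-\delta$,*
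$$\min_{x'\in L}d_B(x,x')\le81\sum_k\mu_ke_k(x)\qquad\text{for all }x.$$

*Proof Sketch.* Embed the blocks so that distances become squared Euclidean distances, and imagine observing $x$ through Gaussian noise. Each dataset can decode its own part of this observation. We can also generate an observation without knowing $x$, by letting the datasets take turns predicting blocks. A Shearer-type argument shows that the real and generated observations have divergence $O(w\log N)$. Decoding a generated observation therefore lands near $x$ with probability $N^{-O(w)}$. ∎

Combining these statements gives the main result.

**Theorem 3.4.** *Suppose we are given a decomposition with $m$ nodes and fractional width at most $w$, and every $p_i\in[1,2]$. Both versions can be solved with inflation $O(w\log 2m)$, in time $N^{O(w)}$ times a polynomial, with success probability $0.99$.*

*If each bag is instead given with $w$ datasets that cover it, the algorithm is deterministic and allows all $p_i\in[1,\infty]$. In particular, acyclic schemas admit inflation $O(\log 2K)$ in deterministic polynomial time.*

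We note three consequences.

First, suppose every block is recorded by a $1/w$ fraction of the datasets. Then $\mu_k=w/K$ covers a single bag containing everything, and the inflation is $O(w)$.

Second, $R_r(g)$ is nonnegative and concave in $r$. If $W(r/2)\neq\emptyset$, it follows that $R_{\alpha r}(g)\le(2\alpha-1)R_r(g)$. In that case (1) is also a multiplicative approximation at the original radius.

Third, unlabeled datasets cancel from (6). They influence the prices, but the classifier never reads a feature that was not observed together with the label. Up to inflation, such features are of no use to an unrestricted predictor at test time.

## 4 Hardness

Both lower bounds hold for $\ell_1$ norms, even when the datasets are exact marginals of a single distribution. They concern deterministic algorithms, and extend to randomized ones under the randomized versions of the hypotheses. Proofs are in Appendix D.

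### 4.1 Acyclic Schemas

**Theorem 4.1.** *Let $\alpha(K)=o(\log K)$ and $F$ be computable functions. Suppose either version can be solved on all acyclic schemas with inflation $\alpha(K)$, in time $F(K)$ times a polynomial. Then $\mathrm{FPT}=\mathrm{W}[1]$.*

### 4.2 General Schemas

**Theorem 4.2.** *Let $\mathcal H$ be a recursively enumerable class of schemas, and consider either version.*

*(a) If $\mathcal H$ has bounded submodular width, inflation $O(n^2K)$ is attainable in time $F(H)$ times a polynomial, for some computable $F$. This holds for all $p_i$.*

*(b) Otherwise, assuming ETH, there is no computable $F$ for which inflation $F(H)$ is attainable in time $F(H)$ times a polynomial.*

## A Limitations

The radius must be supplied and must absorb sampling error. That error depends on the dimension of each individual dataset, and can be large for wide tables.

We use one common radius. With unequal radii $r_k$, the same proof replaces $\alpha r$ by $2r_k+2\sum_jA_{kj}r_j$ for dataset $k$. This need not be a small multiple of $r_k$.

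The lower bounds use the fact that the algorithm reports $V$. We do not know whether logarithmic inflation is possible for every class of bounded submodular width. We have not optimized constants or run experiments.

## B Contributions Beyond Awasthi et al. (2022)

The ambiguity set, the simultaneous coupling of all anchors, and the dual variables $\lambda,\beta$ are taken from their work. Their approximation evaluates the loss at a point assembled from two records, and $x(\sigma)$ extends that idea.

We charge the error of this replacement to the transport budgets, which removes the dependence on the diameter of the data. For $K=2$, their additive guarantee and ours are incomparable. The unrestricted classifier, the metric join bound, the quantitative feasibility theorem and the lower bounds have no counterparts in their paper.

## C Missing Details from Section 3

### C.1 Proof of Lemma 3.1

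Call a connected set $C$ of old nodes a *region* if its set $\partial C$ of outside neighbors has size at most two. A *centroid* of $C$ is a node whose removal leaves components of size at most $|C|/2$. Choose a *pivot* $c\in C$ as follows.

- If $|\partial C|\le1$, take a centroid.
- If $\partial C=\{a,b\}$, take the node of the path from $a$ to $b$ that is nearest to a centroid.

The components of $C-c$ are regions, and we recurse on them, starting from the whole tree.

A component larger than $|C|/2$ must contain the centroid. It then avoids the path from $a$ to $b$, so its only outside neighbor is $c$, and it is halved at the next step. Hence there are at most $2\log_2m+2$ levels.

Give region $C$ the bag $B_c\cup\bigcup_{a\in\partial C}B_a$. The regions that use an old node $a$ are the one with pivot $a$ and those of its descendants that are adjacent to $a$. They form a connected set. Two adjacent old nodes are used together when the later one becomes a pivot. So the regions containing any given block are connected, and we have a tree decomposition. ∎

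### C.2 Proof of Theorem 3.1

**(a)** Apply the recursion of Appendix C.1 to the tree with bags $S_1,\dots,S_K$. Say that two records *conflict* if they differ on a shared block.

For each region $C$ we construct jointly distributed records $z^k\sim P_k$, for $k\in C\cup\partial C$, and a random set of *survivors* in $C$. They will have three properties.

1. If there are two boundary records, they conflict with probability at most $2r$.
2. Whenever the boundary records do not conflict, there is no conflict among the surviving and boundary records.
3. If the recursion from $C$ has $h$ levels, each $k\in C$ survives with probability at least $1-4rh$.

Let $c$ be the pivot. Take the inductive construction for each component of $C-c$. For each $a\in\partial C$ adjacent to $c$, also take a coupling of $P_a$ and $P_c$ with conflict probability at most $2r$. These pieces have only $z^c$ in common, so we may make them conditionally independent given $z^c$.

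Let $E$ be the event that $z^c$ conflicts with a boundary record of $C$. Then $\Pr(E)\le4r$.

Outside $E$, the survivors are $c$ and the survivors of the components. There is no conflict within a piece, by property 2. Records in different pieces share only blocks of $S_c$, and both agree with $z^c$ on these blocks. On $E$, declare that nothing survives. This gives properties 2 and 3.

It remains to restore property 1 when $\partial C=\{a,b\}$. On $E$, redraw $(z^a,z^b)$ from a coupling of their conditional laws given $E$ that minimizes the probability of conflict. This preserves the law of each record, as well as properties 2 and 3.

Outside $E$ the two records agree on $S_a\cap S_b$. The entire difference between their laws on these blocks is therefore carried by $E$. The new conflict probability equals the total variation distance between those laws, which is at most $2r$.

For the whole tree there is no boundary. Merge the surviving records, fill any remaining blocks with zero, and let $Q$ be the resulting law. Property 3 with $h\le2\log_2K+2$ proves the claim.

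**(b)** Index the datasets by the leaves of a complete binary tree of depth $h=\log_2K$. All datasets see a selector $T$. Each internal node has a bit, seen by the leaves below it. Arranging the leaves in a path from left to right shows that the schema is acyclic.

Under $P_k$, the selector is uniform on $\{0,\dots,h-1\}$. The bit of the ancestor at depth $T$ gives the direction towards $k$, and all other bits are zero. Two datasets disagree only when $T$ is the depth of their lowest common ancestor. We may therefore take $r=1/(2h)$.

Any single point lies outside the support of at least half of the datasets. So the average of $\mathrm{TV}(Q_k,P_k)$ is at least $1/2=rh$.

**(c)** Use a real block $T$ and blocks $x_0,\dots,x_K\in\mathbb R^K$, all with the $\ell_1$ norm. Write $\mathbf 1_j$ for the $j$th basis vector, with indices modulo $K$. Dataset $k$ has the records
$$(T,x_{k-1},x_k)=(j,\ K^2\mathbf 1_j,\ K^2\mathbf 1_{j+1}),\qquad j=0,\dots,K-1.$$
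Consecutive datasets can be matched by shifting $T$ cyclically, at average cost less than $2$. Other pairs have identical shared marginals. So the hypothesis holds with $r=1$.

Take any point $x$, and let $j_k$ index its nearest record in dataset $k$. If $j_{k+1}\not\equiv j_k+1$ for some $k$, then $\sum_ke_k(x)\ge2K^2$. Otherwise the $j_k$ take all $K$ values, and
$$\sum_ke_k(x)\ge\sum_j|T-j|\ge(K^2-1)/4.$$
Since $D_k(Q_k,P_k)\ge\mathbb E_Qe_k(x)$, averaging over $k$ proves the claim. ∎

### C.3 Proof of Theorem 3.2

We first check that $\tilde f$ exists. We have $f(t)=\max_{b\in[0,1]}\{bt+\mathrm H(b)\}$, where $\mathrm H$ is the binary entropy. Using $b$ in place of the maximizer $b^*$ loses the binary divergence $\mathrm{KL}(b\|b^*)$. Rounding $b^*$ to a multiple of $1/J$, towards the nearer endpoint, makes this at most $2/J$. Take $J=O(1/\varepsilon)$ and raise the intercepts accordingly.

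**The objective bounds the robust loss.** Fix a feasible solution and put
$$\Gamma(x)=\sum_{k,j}\lambda_kA_{kj}e_j(x).$$
Given $x$, choose $\sigma$ as in (3). Each $\psi_k$ is $\lambda_k$-Lipschitz for $d_{S_k}$, so for both labels
$$\tilde U(\sigma,y)\le U(x,y)+\sum_k\lambda_k\eta_k(x,\sigma)\le U(x,y)+\Gamma(x).$$

In the unrestricted version, put $U_\pm=U(x,\pm1)+\Gamma(x)$. By (5), both numbers are nonnegative and their sum is at least $1$. Hence $(1+U_--U_+)/2\le U_-$, which gives $\hat g(x)\le U_-$. Symmetrically, $1-\hat g(x)\le U_+$.

In the logistic version, (2) and (7) give
$$|\theta(x)-\theta(x(\sigma))|\le\sum_k\lambda_kd_{S_k}(x,x(\sigma))\le\Gamma(x),$$
and $f$ is 1-Lipschitz.

In both versions, then, the loss at $(x,y)$ is at most $U(x,y)+2\Gamma(x)$. Now let $Q\in W(r)$. An optimal coupling of $Q_k$ with $P_k$ shows that
$$\mathbb E_Q\psi_k\le\lambda_kr+\frac1{N_k}\sum_j\beta_{kj},\qquad \mathbb E_Qe_k(x)\le r.$$
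Since $\alpha=2+2a$, the objective value $V$ satisfies
$$0\le R_r(\hat g)\le V-r\sum_k\lambda_k. \tag{8}$$

**The optimum is small.** Fix any unrestricted predictor $g$. Consider minimizing (4) subject to $\tilde U(\sigma,y)\ge\ell(g,(x(\sigma),y))$ for all $\sigma,y$. These constraints imply (5), so this minimum is at least the optimum of our program.

This is a finite linear program, with a constraint for each $(\sigma,y,j_1,\dots,j_K)$. It is feasible, and it is bounded by (8). By linear programming duality, its value is $\mathbb E_\pi\ell(g,(x(\sigma),y))$ for some distribution $\pi$ on these tuples. Under $\pi$, each $j_k$ is uniform and $\mathbb E_\pi c_k\le\alpha r$, where
$$c_k=d_k\big(z_{kj_k},(x^{u(k)},y)\big)+t_k(\sigma).$$
By (2), $c_k\ge d_k(z_{kj_k},(x(\sigma),y))$. Thus the law of $(x(\sigma),y)$ belongs to $W(\alpha r)$, and the value is at most $R_{\alpha r}(g)$.

For the logistic version, fix $\theta$ and dualize (7) in the same way. The norm constraints contribute multipliers $\zeta_i\ge0$. The value is
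$$\mathbb E_\pi\tilde f\big(-y\,\theta(x(\sigma))\big)+\sum_i\zeta_i\|\theta_i\|_*,\qquad\text{where}\quad\mathbb E_\pi c_k+\sum_{i\in S_k}\zeta_i\le\alpha r\ \text{ for all }k.$$
Choose unit vectors $v_i$ with $\langle\theta_i,v_i\rangle=\|\theta_i\|_*$. Draw $(x(\sigma),y)$ from $\pi$. Independently, with probability $\delta$, add $-y\zeta_iv_i/\delta$ to block $i$ for every $i$. The resulting law belongs to $W(\alpha r)$.

Apply $f(t)\ge t$ to the moved mass and let $\delta\to0$. This gives
$$R_{\alpha r}(\theta)\ge\mathbb E_\pi f\big(-y\,\theta(x(\sigma))\big)+\sum_i\zeta_i\|\theta_i\|_*.$$
So the value is at most $R_{\alpha r}(\theta)+\varepsilon/2$.

**The programs can be solved efficiently.** Fix a plan and either an inequality in (5), or a label and an affine piece in (7). The slack of this constraint is a sum of terms that each depend on one entry $x^u$ or on two adjacent entries. Dynamic programming on the tree finds the skeleton with the least slack, together with its minimizing records. This is a polynomial-time separation oracle. The norm constraints are checked directly.

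The variables can also be bounded. A feasible solution is obtained by taking $\lambda$, and then $\beta$, sufficiently large. By (8), its value bounds $\sum_k\lambda_k$ at every better solution.

Replacing $\beta_{kj}$ by $\min_{j'}\{\beta_{kj'}+\lambda_kd_k(z_{kj'},z_{kj})\}$ leaves $\psi_k$ unchanged and does not increase (4). The prices within dataset $k$ then differ by at most $\lambda_k$ times its diameter. Adding constants that sum to zero makes the mean prices of all datasets equal, and their sum is controlled by (4).

It therefore suffices to search a box whose bounds have polynomial bit length. The ellipsoid method reaches accuracy $\varepsilon/2$. Any slight infeasibility is removed by increasing $\lambda$ and $\beta$. ∎

### C.4 Proof of Theorem 3.3

Restrict all datasets to the blocks in $B$. This can only decrease $e_k$. Write $e(x)=\sum_k\mu_ke_k(x)$.

**Reduction to a finite set.** Let $Z_i$ be the set of values of block $i$ that occur in records, and let $Z=\prod_{i\in B}Z_i$. Round each $x_i$ to a nearest element of $Z_i$, obtaining $x^\circ$. Then $d_{S_k}(x,x^\circ)\le e_k(x)$ for every $k$. Hence $d_B(x,x^\circ)\le e(x)$ and $e(x^\circ)\le2e(x)$. It suffices to prove the bound for $x\in Z$ with constant $40$.

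For $p\in[1,2]$, the square root of the $\ell_p$ distance embeds isometrically in Hilbert space (Schoenberg, 1938). By factoring a Gram matrix we obtain maps $\varphi_i:Z_i\to\mathbb R^{|Z_i|}$ with
$$|\varphi_i(v)-\varphi_i(v')|^2=\|v-v'\|,$$
where $|\cdot|$ is the Euclidean norm. Write $\varphi$ for their concatenation.

**The sampler.** Fix a scale $\Delta>0$ and put $\tau^2=\Delta/(w\log N)$. Let $\mathcal M_k$ be the law of $\varphi(z)$ plus $\mathcal N(0,\tau^2I)$ noise, where $z\sim P_k$. For $i\in S_k$, define
$$\nu_{ik}=\frac{\mu_k}{\sum_{j:i\in S_j}\mu_j}\le\mu_k.$$
One trial has three steps.

1. Process the blocks in order. At block $i$, choose $k$ with probability $\nu_{ik}$. Draw $Y_i$ from its conditional law under $\mathcal M_k$, given the earlier $Y_j$ with $j\in S_k$. This law is an explicit mixture of $N_k$ Gaussians.
2. For each $k$, find the record $\hat z^k$ that minimizes $|Y_{S_k}-\varphi(z)|$.
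3. For each $i$, choose a fresh $k$ with probability $\nu_{ik}$ and set $\hat x_i=\hat z^k_i$.

Let $\mathcal A$ be the law of $Y$ in step 1. Fix $x\in Z$ with $e(x)\le\Delta$, and let $\mathcal G=\mathcal N(\varphi(x),\tau^2I)$.

**The two laws are close.** Apply the chain rule, convexity of KL divergence, and $\nu_{ik}\le\mu_k$. With expectations taken under the product measure $\mathcal G$,
$$\mathrm{KL}(\mathcal G\|\mathcal A)\le\sum_i\sum_{k:i\in S_k}\mu_k\,\mathbb E\,\mathrm{KL}\big(\mathcal G_i\,\big\|\,\mathcal M_k(Y_i\in\cdot\mid Y_j:j<i,\ j\in S_k)\big).$$
Applying the chain rule within each $S_k$, the right side equals $\sum_k\mu_k\mathrm{KL}(\mathcal G_{S_k}\|\mathcal M_k)$.

The mixture $\mathcal M_k$ gives weight at least $1/N$ to the record nearest to $x$. Therefore
$$\mathrm{KL}(\mathcal G\|\mathcal A)\le\sum_k\mu_k\Big(\log N+\frac{e_k(x)}{2\tau^2}\Big)\le\tfrac32w\log N. \tag{9}$$

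**Decoding succeeds under $\mathcal G$.** Fix $k$ and write $Y_{S_k}=\varphi(x_{S_k})+\tau\xi$, with $\xi$ standard Gaussian. For a record $z$, put $v_z=\varphi(z)-\varphi(x_{S_k})$. Let $z^*$ be the record nearest to $x$. The choice of $\hat z^k$ implies
$$\tfrac12|v_{\hat z^k}|^2\le|v_{z^*}|^2-2\tau\langle\xi,v_{z^*}\rangle+\max_z\Big(2\tau\langle\xi,v_z\rangle-\tfrac12|v_z|^2\Big).$$
Each random variable $X$ in the maximum satisfies $\mathbb E\exp(X/(4\tau^2))=1$. So the maximum has expectation at most $4\tau^2\log N$, and
$$\mathbb E\,d_{S_k}(x,\hat z^k)\le2e_k(x)+8\tau^2\log N.$$
Using $\nu_{ik}\le\mu_k$ again gives $\mathbb E\,d_B(x,\hat x)\le2e(x)+8\Delta\le10\Delta$. By Markov's inequality, the event $E=\{d_B(x,\hat x)\le20\Delta\}$ has probability at least $1/2$ when $Y\sim\mathcal G$.

**Decoding sometimes succeeds under $\mathcal A$.** Data processing gives
$$\Pr\nolimits_{\mathcal G}(E)\,\log\frac1{\Pr_{\mathcal A}(E)}\le\mathrm{KL}(\mathcal G\|\mathcal A)+\log2.$$
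By (9), $\Pr_{\mathcal A}(E)\ge N^{-3w}/4$.

**Assembling the list.** We may assume $|Z|>1$. Let $\Delta_0$ be $1/21$ of the smallest positive distance within any $Z_i$. Use the scales $2^j\Delta_0$, for $j=0,1,\dots$, until one exceeds $w\operatorname{diam}(Z)$.

At each scale, run $\lceil4N^{3w}\log(|Z|/\delta)\rceil$ trials and add their outputs to $L$. The number of scales and $\log|Z|$ are both polynomial in the input length.

For $x\in Z$, consider the smallest scale $\Delta\ge e(x)$. By a union bound, with probability at least $1-\delta$ every $x\in Z$ has a list entry within $20\Delta$. If $\Delta=\Delta_0$, this entry is $x$ itself. Otherwise $20\Delta\le40e(x)$. ∎

### C.5 Proof of Theorem 3.4

Apply Lemma 3.1, obtaining $h\le2\log_2m+2$ levels. Each new bag has a cover $\mu^u$ of weight at most $3w$. Build its list using Theorem 3.3 with $\delta=1/(100m)$.

Given $x$, choose the nearest entry in every list. The triangle inequality gives
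$$\eta_k(x,\sigma)\le2\sum_ud_{B_u}(x,x^u)\le162\sum_u\sum_j\mu^u_je_j(x),$$
where $u$ ranges over the path from $u(k)$ to the root. The distortion is at most $486wh$, and Theorem 3.2 applies.

Now suppose each new bag is covered by a set $J$ of at most $3w$ datasets. List all ways to choose one record from each of them, reading every block from the first dataset that contains it. This gives at most $N^{3w}$ entries. For any norms, one of these entries is within $\sum_{j\in J}e_j(x)$ of $x$. The distortion is then at most $6wh$. ∎

## D Missing Details from Section 4

### D.1 A Gap Lemma

In both reductions, every dataset is labeled, $\kappa=1$, and all norms are $\ell_1$.

**Lemma D.1.** *Suppose $W(0)\ne\emptyset$. Let $s$ be a given linear function, let $\rho(x,y)$ be a convex combination of the functions $e_k(x,y)$, and let $C\alpha r\le\gamma/4$ with $0<\gamma\le1$. For either version, one call with $\varepsilon=\gamma/4$ to an algorithm of inflation $\alpha$ distinguishes the following cases.*

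- *Yes: some $Q\in W(r)$ satisfies $Q\ge\gamma\,\nu\otimes(\delta_{+1}+\delta_{-1})$, for a probability distribution $\nu$ on $\{s=0\}$.*
- *No: $y\,s(x)\ge1-C\rho(x,y)$ for all $x,y$.*

*Proof.* Under every distribution in $W(\alpha r)$ we have $\mathbb E\,C\rho\le\gamma/4$.

Consider the unrestricted version. In the Yes case every predictor has error at least $\gamma$ under $Q$, so $V\ge\gamma$. In the No case, predicting the sign of $s$ has loss at most $C\rho$, so $V\le\gamma/2$.

For the logistic version, let $\Theta$ consist of the single predictor $\theta(x)=(16/\gamma)(s(x)-1/2)$. In the Yes case, the points with $s=0$ and $y=+1$ give $V\ge8$. In the No case the loss is at most $1+(16/\gamma)C\rho$, so $V\le5+\varepsilon<8$. ∎

Both reductions use words over an alphabet that includes a blank. A nonblank symbol is encoded by its own basis vector. In a record with label $y$, a blank is encoded by one of two further basis vectors, $\mathbf 1_y$. For a block $v$, let $\chi(v)$ be its $\mathbf 1_{+1}$ coordinate minus its $\mathbf 1_{-1}$ coordinate.

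### D.2 Proof of Theorem 4.1

We reduce from deciding whether a graph has a clique of size $q\ge3$. This problem is W[1]-complete with parameter $q$.

**Words.** Form a multiset $\Omega_0$ of words of length $q$, whose symbols are vertices or blanks. For each pair of positions and each ordered pair of adjacent vertices, include the word with those vertices in those positions and blanks elsewhere. Also include $\binom{q-1}2$ entirely blank words. Let $M=|\Omega_0|$.

If $(a_1,\dots,a_q)$ is a clique, form $\Omega_1$ as follows.

- Remove the $\binom q2$ words consisting of two of its entries in their positions, and all the blank words.
- Insert the word $(a_1,\dots,a_q)$. For each $i$, insert $q-2$ copies of the word whose only nonblank entry is $a_i$ in position $i$.

We removed and inserted $(q-1)^2$ words. In positions $i,j$, each of the two collections shows $(a_i,a_j)$ once, $a_i$ alone $q-2$ times, and $a_j$ alone $q-2$ times. All their other words are blank in both positions. So $\Omega_0$ and $\Omega_1$ have the same marginals on every pair of positions.

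**The schema.** Put $b=\binom q2$ and take a complete $b$-ary tree of depth $h$, to be chosen later. Label the children of each internal node by the pairs $\{i,j\}\subseteq[q]$. There is one real selector block $T$, and each internal node $u$ has blocks $(u,1),\dots,(u,q)$.

Every node $v$ has a dataset. It sees $T$ and its own blocks, if it has any. For each proper ancestor $u$, it also sees $(u,i)$ and $(u,j)$, where $\{i,j\}$ labels the child of $u$ leading to $v$. The tree itself shows that this schema is acyclic, and $K\le2b^h$.

**The data.** For $t\in\{0,1\}$, define a distribution $Q^t$ as follows. Draw a label $y$, a level $l\in\{0,\dots,h-1\}$ and a word from $\Omega_t$, uniformly and independently. Set $T=2l$, write the encoded word at every node of depth $l$, and set all other blocks to zero.

The datasets are the marginals of $Q^0$, each with $2hM$ records. Let
$$s(x)=\sum_ub^{-\mathrm{depth}(u)}\sum_i\chi(x_{u,i}),\qquad \gamma=\frac1{2M},\qquad r=\frac{2q^3}{hM}.$$
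Let $\rho$ be the average of $e_v(x,y)$ over the leaves $v$.

**If there is a clique.** Unless $l$ equals the depth of $v$, dataset $v$ sees at most two positions of the word. Its marginals under $Q^0$ and $Q^1$ can therefore be matched by moving mass at most $(q-1)^2/(hM)$ a distance of at most $2q$. So $Q^1\in W(r)$.

The clique word has no blanks. Its points therefore satisfy $s=0$ and do not depend on the label. This is the Yes case.

**If there is no clique.** A uniformly random leaf sees block $(u,i)$ with probability $(2/q)\,b^{-\mathrm{depth}(u)}$.

Round each word block of $x$ to a nearest basis vector or zero, and round the selector to a nearest allowed value. Call the result $x^\circ$, and let its selector be $2l$. For every leaf, $d_{S_v}(x,x^\circ)\le e_v(x,y)$. Hence
$$|s(x)-s(x^\circ)|\le\tfrac q2\rho(x,y),\qquad \rho^\circ:=\rho(x^\circ,y)\le2\rho(x,y).$$

Let $n_v$ count the nonzero blocks of $x^\circ$ that leaf $v$ sees at depths other than $l$. A record with selector $2l$ differs in all these blocks. A record with another selector pays at least $2$ for it, and matches at most two of them. So $n_v\le e_v(x^\circ,y)$. The depths other than $l$ therefore contribute at least $-\frac q2\rho^\circ$ to $y\,s(x^\circ)$.

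Call a node at depth $l$ *legal* if every pair of its blocks occurs in those positions in some word of $\Omega_0$ encoded with label $y$. Below an illegal node, at least a $1/b$ fraction of the leaves have $e_v(x^\circ,y)\ge1$. The fraction of illegal nodes is thus at most $b\rho^\circ$.

A legal node holds only pairwise adjacent vertices and copies of $\mathbf 1_y$. As there is no clique, it holds at least one $\mathbf 1_y$. So $y\sum_i\chi(x^\circ_{u,i})$ is at least $1$ at a legal node, and at least $-q$ at any node. Altogether,
$$y\,s(x^\circ)\ge1-(q+1)b\rho^\circ-\tfrac q2\rho^\circ=1-\tfrac{q^3}2\rho^\circ.$$
Therefore $y\,s(x)\ge1-2q^3\rho(x,y)$. This is the No case with $C=2q^3$.

**Conclusion.** Lemma D.1 applies when $\alpha(K)\le h/(32q^6)$. Since $\log K=O(h\log q)$ and $\alpha(K)=o(\log K)$, we can compute such an $h$ from $q$ alone. The whole reduction takes time bounded by a function of $q$ times a fixed polynomial in the size of the graph. ∎

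### D.3 Proof of Theorem 4.2

**(a)** We use two known results.

- *Sparse covers* (Awerbuch and Peleg, 1990). Given an $M$-point metric space, a radius $\Delta\ge0$ and an integer $t\ge1$, one can compute in polynomial time a family of clusters of diameter $O(t\Delta)$. Every ball of radius $\Delta$ lies in some cluster, and every point lies in $O(tM^{1/t})$ clusters.
- *Decomposition of joins* (Abo Khamis et al., 2017). Suppose $H$ has submodular width $w$ and carries relations of size at most $M$. In time $F(H)M^{O(w)}$ one can compute a family of tree decompositions with a table for every bag. For each tuple satisfying all the relations, there is a decomposition whose tables contain all of that tuple's bag projections.

Let $Z_i$ be the set of recorded values of block $i$. Consider in turn each $\Delta$ that is a distance within some $Z_i$, including zero.

Cover each $Z_i$ with radius $\Delta$ and $t=n$. For dataset $k$, form the relation consisting of all tuples of clusters that contain, block by block, one of its records. This relation has size at most $O(n)^nKN^2$.

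Decompose the join of these relations, and replace every cluster by a fixed representative. Each decomposition with nonempty tables becomes a plan. We take all these plans, over all $\Delta$.

Given $x$, let $z^k$ be its nearest record in dataset $k$. Let $\Delta$ be the largest distance $\|z^j_i-z^k_i\|$ on a shared block, or zero if there is none. Then $\Delta\le\sum_je_j(x)$.

For each block $i$, some cluster contains all the values $z^k_i$. The tuple of these clusters satisfies every relation. It therefore gives a skeleton with all $t_k=0$ and
$$\eta_k\le e_k(x)+O(n^2\Delta).$$
The distortion is $O(n^2K)$, and Theorem 3.2 applies.

**(b)** Marx (2013) proved the following under ETH. If $\mathcal H$ is recursively enumerable and has unbounded submodular width, then constraint satisfaction with explicitly listed relations on $H\in\mathcal H$ cannot be decided in time $F(H)$ times a polynomial.

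Take such an instance, with relation $\mathcal R_k$ on $S_k$. Repeatedly delete tuples of $\mathcal R_k$ whose restriction to some $S_j\subseteq S_k$ is not in $\mathcal R_j$. We may assume that no relation becomes empty.

For nonempty $J\subseteq[K]$, put $S_J=\bigcap_{j\in J}S_j$. For each such $J$ and each $z\in\mathcal R_{\min J}$, include in a multiset $\Omega_0$ the word that equals $z$ on $S_J$ and is blank elsewhere. Let $M=|\Omega_0|$, so that $M\le2^K\max_k|\mathcal R_k|$.

The datasets are the marginals of a uniform word of $\Omega_0$, encoded with a uniform label. Put
$$s(x)=\sum_i\chi(x_i),\quad \rho=\frac1K\sum_ke_k(x,y),\quad \gamma=\frac1{2M},\quad C=(n+2)K,\quad r=\frac{\gamma}{4C\alpha}.$$

Suppose $a$ satisfies all the relations. Let $a^J$ be $a$ with blanks outside $S_J$, and let $a^\emptyset=a$. Remove $a^J$ from $\Omega_0$ for each $J$ of odd size, and insert $a^J$ for each $J$ of even size.

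For $k\notin J$, the words $a^J$ and $a^{J\cup\{k\}}$ agree on $S_k$. So this exchange changes no marginal. The new multiset contains the blank-free word $a$, which gives the Yes case.

Suppose instead that there is no solution, and put $E=K\rho(x,y)$. If $E\ge1$, then
$$y\,s(x)\ge-\|x\|_1\ge-n-E\ge1-(n+2)E.$$

If $E<1$, the nearest records all have label $y$ and agree on shared blocks. They merge into an encoded word $x^\circ$ with $\|x-x^\circ\|_1\le E$. By the initial deletions, every blank-free record of dataset $k$ belongs to $\mathcal R_k$. Since $x^\circ$ is not a solution, it contains a blank. Thus $y\,s(x^\circ)\ge1$ and $y\,s(x)\ge1-E$.

This gives the No case. By Lemma D.1, an algorithm with inflation $\alpha=F(H)$ running in time $F(H)$ times a polynomial would decide the constraint satisfaction problem in fixed-parameter time, contradicting ETH. ∎
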